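# Transmission Control in Long Network-coded Two-way Relay Lines with Fading: The Delay Needed for Minimum Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a line of $n$ network-coding relays that carry two opposite flows. The flows have independent, bounded i.i.d. arrivals of equal rate $p$. The hops do not interfere, and they fade as independent copies of a finite-state Markov chain. A relay can transmit $c$ times per epoch, and both of its outgoing links are in their best state with probability $q$. For $p<cq$, we ask how many symbols the line must hold in order to run at minimum energy per relay as $n\to\infty$. We show that the answer lies between $\max\{1,\kappa\}$ and $\lfloor\kappa\rfloor+1$ symbols per relay, where $\kappa$ is given by a first-passage percolation problem on the channel process. The lower bound covers all causal schedulers and all zero-error network codes whose schedule ignores the data. A distributed policy attains the upper bound. For memoryless fading and $p<cp^*$, we obtain $\kappa=p/p^*$ with $p^*=(1-\sqrt{1-q})/2$. We also show that, when holding a symbol costs less per epoch than $p$ transmissions, the control problem has a sharp critical rate, equal to $p^*$ in the memoryless case. Below it, fading adds only a bounded amount to the optimal cost of the whole line. Above it, the cost exceeds the fading-free lower bound by an amount at least linear in $n$.

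**Index Terms.** Energy-delay tradeoff, exclusion process, first-passage percolation, Markov decision process, Markov fading, network coding, two-way relaying.

## I. Introduction

Network coding (NC) [1] lets a wireless relay serve two opposite flows with one broadcast. Wu, Chou and Kung [2] showed that this can be done at every relay of a multi-hop line, which halves the number of relay transmissions. The technique is known as reverse carpooling [3].

With random traffic, a relay must choose between waiting for a coding partner and sending a symbol alone. For one relay with static channels, this choice is well understood [4]–[7]. Ding, Sadeghi and Kennedy [8] considered Markov fading, under which it can also pay to wait for a better channel. They formulated a Markov decision process (MDP) and gave conditions for its optimal policy to be monotonic, with the aim of making the control cheap enough for real-time use.

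On a line of $n$ relays, the same MDP has $2n$ queues and $2n$ downlinks. The two reasons for waiting also interact. A relay that waits for its channel withholds coding partners from both neighbors, and these neighbors may then miss their own good epochs. Hsu *et al.* [5] examined a two-relay line by simulation. We know of no earlier result that determines the delay needed for the full coding gain on a long fading line.

We determine it to within one symbol per relay. The starting point is that XOR transmissions conserve the number of symbols stored on each hop. For independent, statistically identical hops and two i.i.d. flows of equal rate $p$, we prove the following.

- A line that runs at asymptotically minimum energy must hold at least $\max\{1,\kappa\}$ symbols per relay. Here $\kappa$ solves $\varphi(\kappa)=p$ for a percolation constant $\varphi$ of the channel process, and $p$ is below the capacity of the best channel state. The bound allows centralized control and general zero-error codes with data-independent schedules.
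- Any integer number $K>\kappa$ of symbols per relay suffices. Each relay looks only at its own queues and channels, and the excess energy of the whole line is $O(\ln n)$. It is $O(1)$ if the two end relays share their arrival counts.
- For memoryless fading, $\kappa$ has a closed form over an explicit range of loads. With many symbols per epoch in that range, the least delay is about $1+\sqrt{1-q}$ times the delay of a lone symbol that waits for good channels.
- For the weighted cost of [8], averaged over time and with a holding cost below an explicit level, $p^*=\varphi(1)$ is a sharp critical rate. Below it, one stored symbol per hop is optimal up to an additive constant. Above it, no policy comes within $o(n)$ of the fading-free lower bound.

Several tools are borrowed. A line that only sends XORs is a stochastic event graph. Its min-plus description and the concavity of its throughput in the marking are classical [9], [10]. Long queueing lines with blocking, and exclusion processes with several particles per site, were analyzed by percolation methods in [11], [12]. Srinivasa and Haenggi [13] modeled one-way wireless lines as exclusion processes. Our closed form uses the growth rate computed in [14], [15]. These works analyze given dynamics. The main new step here is a converse over all controls, including those that use uncoded transmissions to move stored symbols in response to the channels.

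Section II describes the system, and Section III formulates the MDP. Section IV states the results. Most proofs are in the appendices.

## II. System

### A. Two-way relay line with random arrivals and fading

User 1 is node $0$, user 2 is node $n+1$, and nodes $1,\dots,n$ are relays, with $n\ge2$. Hop $j$ joins nodes $j$ and $j+1$. Symbols from user 1 (type 1) move right, and symbols from user 2 (type 2) move left. A relay can broadcast the XOR of one symbol of each type. Each neighbor decodes it by using the symbol that it supplied.

### B. Assumptions

Time is divided into epochs $t=1,2,\dots$, and the line starts empty.

**A1** (i.i.d. traffic) At the start of epoch $t$, $f_1(t)$ type-1 symbols reach relay 1 and $f_2(t)$ type-2 symbols reach relay $n$. The two sequences are independent and i.i.d., take values in $\{0,\dots,\bar f\}$, and both have mean $p>0$.

**A2** (relays) Each relay has an unbounded queue for each type and makes at most $c$ transmissions per epoch, where $c$ is a positive integer. A symbol received from another relay can be sent from the next epoch on. Transmissions do not interfere.

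**A3** (Markov fading) Each link leaving a relay is a stationary copy of one irreducible aperiodic finite-state Markov chain [16], independent of the traffic. Different hops are independent. The two directions of a hop are either independent on all hops or identical on all hops.

**A4** (state information) The scheduler knows the past and present of all arrivals, queues and channels. It may randomize.

## III. Markov Decision Process Formulation

### A. System State

Let $b_{k,i}(t)$ be the length of queue $i$ at relay $k$ at the end of epoch $t$. Let $b(t)=\sum_{k,i}b_{k,i}(t)$ be the *backlog*. Let $g_{k,i}(t)$ be the state of the link on which relay $k$ sends type $i$. The system state consists of the queue lengths, the new arrivals and the link states.

### B. Action

Relay $k$ sends $a_{k,i}\le c$ of its available type-$i$ symbols. This takes $\max\{a_{k,1},a_{k,2}\}$ transmissions, of which $\min\{a_{k,1},a_{k,2}\}$ are XORs. The case $c=1$ gives the four actions of [8] at each relay.

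### C. State Transitions

With $a_{0,1}=f_1$ and $a_{n+1,2}=f_2$, the queues evolve as

$$
\begin{aligned}
b_{k,1}(t)&=b_{k,1}(t-1)+a_{k-1,1}(t)-a_{k,1}(t),\\
b_{k,2}(t)&=b_{k,2}(t-1)+a_{k+1,2}(t)-a_{k,2}(t).
\end{aligned}
$$

For $1\le j<n$, define the *stock* of hop $j$ as $\mu_j=b_{j,2}+b_{j+1,1}$. In one epoch it changes by

$$
(a_{j,1}-a_{j,2})-(a_{j+1,1}-a_{j+1,2}). \tag{1}
$$

Hence only uncoded transmissions change the stocks.

### D. Immediate Cost

The transmission cost in an epoch, which we call *energy*, is

$$
C(t)=\sum_{k=1}^n\Big[\tau\max\{a_{k,1},a_{k,2}\}+a_{k,1}e(g_{k,1})+a_{k,2}e(g_{k,2})\Big].
$$

Here $\tau>0$, and $e(g)\in[0,\infty]$ is the cost of sending one symbol over a link in state $g$, with $0\cdot\infty=0$. It can represent extra power, the symbol error cost of [8], or an outage. Every symbol crosses the same number of links, so we normalize $\min_g e(g)=0$.

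We call relay $k$ *good* at epoch $t$ if both of its outgoing links have $e=0$. Let $\xi_k(t)$ be the indicator of this event, and let $q=\mathbb E\,\xi_k(t)>0$.

### E. Objective

An *operating point* $(\mathcal E,\mathcal B)$ of a policy is a finite limit point of

$$
\Big(\frac1T\sum_{t\le T}\mathbb E\,C(t),\ \frac1T\sum_{t\le T}\mathbb E\,b(t)\Big).
$$

By Little's law, $\mathcal B/p$ measures the *round-trip delay*, the sum of the mean delays in the two directions. For a unit holding cost $\lambda>0$, the optimal cost of the MDP is

$$
J_n^*=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,[C(t)+\lambda b(t)].
$$

The backlog grows by at most $2\bar f$ per epoch, so $b(T)^2\le4\bar f\sum_{t\le T}b(t)$. Along the horizons that define an operating point, we therefore have $\mathbb E\,b(T)=O(\sqrt T)$. It follows that every relay forwards both flows at rate $p$, and that the *excess energy*

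$$
\Delta=\mathcal E-n\tau p
$$

is nonnegative. The minimum energy $n\tau p$ corresponds to sending only XORs, and only from good relays.

Restricting the relays to XORs loses nothing. In a *general code*, each of a relay's at most $c$ broadcasts per epoch is one symbol, computed arbitrarily from the information available to it under A2. A broadcast is addressed to one or both neighbors and is received only by them. It costs $\tau$ plus the costs $e$ of the addressed links. The schedule may depend on everything in A4, but not on the values of the data. A symbol is delivered once its destination can recover it for all values of the data.

**Lemma III.1.** *For every general code, there is a policy of the MDP whose energy and backlog are no larger in every epoch.*

Appendix A gives the proof.

## IV. Structured Near-optimal Policies

We first define the quantity that governs the delay. Extend the field $\xi_k(t)$ to all $k\in\mathbb Z$ by adding hops that satisfy A3.

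**Definition IV.1 (passage weight).** A path of length $m$ is a sequence $\pi_0,\dots,\pi_m$ of integers with $|\pi_v-\pi_{v-1}|\le1$. Given a real $K\ge0$, step $v$ has weight $K/2$ if the path moves, and weight $c\,\xi_{\pi_v}(v)$ if it stays. Let $G_m(x)$ be the least total weight of a path of length $m$ from $0$ to $x$. Define

$$
\varphi(K)=\inf_{m\ge1}\frac{\mathbb E\,G_m(0)}{m},\qquad p^*=\varphi(1).
$$

A path represents a chain of reasons why a relay cannot have transmitted more. A stay is limited by the channel, and a move is limited by the stock of a hop.

**Lemma IV.2.** *The passage weight has the following properties.*

*(a) $\mathbb E\,G_m(0)/m\to\varphi(K)$. The function $\varphi$ is continuous, concave and nondecreasing, with $\varphi(K)\le K/2$ and $\lim_{K\to\infty}\varphi(K)=cq$.*

*(b) Let $F_m$ be the least weight of a path of length $m$ that ends at a given site. There is an $\alpha>0$ such that, for all $\delta>0$ and $m\ge1$,*

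$$
\Pr\{F_m\le(\varphi(K)-\delta)m\}\le(2m+1)\exp\Big(-\frac{\alpha\delta^2m}{\ln^2(m+1)}\Big).
$$

Appendix B gives the proof. By (a), $\varphi$ is strictly increasing wherever it is below $cq$. So for $0<p<cq$ there is a unique $\kappa$ with $\varphi(\kappa)=p$.

**Definition IV.3 ($K$-token policy).** Let $K$ be an integer with $\varphi(K)>p$, and put $\delta=(\varphi(K)-p)/4$. The policy uses all-zero *dummy* symbols.

1. Initially, each hop $j\in\{1,\dots,n-1\}$ holds $K$ dummies. They are in queue 1 of relay $j+1$ if $j$ is odd, and in queue 2 of relay $j$ if $j$ is even.
2. A good relay XORs as many pairs as it can, up to $c$, treating dummies like other symbols. No other transmission is made.
3. The end relays add dummies to the arrivals. Write $\tilde A_i(t)$ for the cumulative padded arrivals of type $i$. Under *local padding*,
$$
\tilde A_i(t)=\max\big\{\tilde A_i(t-1)+f_i(t),\ \lfloor(p+\zeta)t\rfloor\big\},\qquad \zeta=\frac{\bar f^2\ln n}{4\delta n}.
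$$
Under *joint padding*, they add the fewest dummies that keep $|\tilde A_1(t)-\tilde A_2(t)|\le W$, where $W=\lfloor\delta(n-1)\rfloor$.

An XOR with a dummy is an ordinary uncoded transmission, so this rule defines an admissible policy. With local padding it is fully distributed.

### A. Backlog at Minimum Energy

**Theorem IV.4 (converse).** *Assume A1–A4.*

*(a) Every operating point satisfies $\mathcal B\ge n-p-\Delta/(\tau p)$.*

*(b) Let $K\ge 0$ be real with $\varphi(K)<p$. There are $\varepsilon>0$ and $n_0$ such that, for $n\ge n_0$, every operating point with $\Delta\le\varepsilon n$ has $\mathcal B>Kn$.*

Appendix C gives the proof. It also applies when the scheduler can predict all channels a fixed number of epochs ahead.

**Theorem IV.5 (achievability).** *Assume A1–A4, and let $K$ be an integer with $\varphi(K)>p$. There is a constant $C_0$ such that, for all large $n$, the $K$-token policy has*

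$$
\mathcal B\le Kn+C_0,\qquad
\Delta\le\begin{cases}C_0\ln n&\text{with local padding},\\ C_0&\text{with joint padding}.\end{cases}
$$

Appendix D gives the proof. Let $B_n(\varepsilon)$ be the infimum of $\mathcal B$ over all operating points with $\Delta\le\varepsilon n$. The two theorems give the main result.

**Corollary IV.6.** *Assume A1–A4 and $p<cq$. Then*

$$
\max\{1,\kappa\}\ \le\ \lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{B_n(\varepsilon)}n\ \le\ \lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{B_n(\varepsilon)}n\ \le\ \lfloor\kappa\rfloor+1 .
$$

*Proof:* Apply Theorem IV.4(a), Theorem IV.4(b) with $K\uparrow\kappa$, and Theorem IV.5 with $K=\lfloor\kappa\rfloor+1$. ∎

The bounds coincide when $p<p^*$, and they never differ by more than one symbol. They depend on the traffic only through its mean. By Lemma III.1, they also hold for general codes.

### B. Closed Form

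**Theorem IV.7.** *Assume A3.*

*(a) The rate $p^*$ does not depend on $c$, and $\varphi(K)=Kp^*$ for $0\le K\le c$. In particular, $\kappa=p/p^*$ for $p<cp^*$.*

*(b) If the link states are also i.i.d. over time, then*

$$
p^*=\frac{1-\sqrt{1-q}}{2}.
$$

Appendix E gives the proof.

For $p<p^*$, the least round-trip delay per relay is thus exactly $1/p$. For $p^*\le p<cp^*$, it lies between $1/p^*$ and $1/p^*+1/p$. With memoryless fading,

$$
\frac1{p^*}=\big(1+\sqrt{1-q}\big)\,\frac2q .
$$

The factor $2/q$ is the round-trip time per relay of a lone symbol that waits for each relay to be good. The factor $1+\sqrt{1-q}$ is the price of also having a coding partner ready at every relay.

**Table I. Memoryless fading**

| $q$ | $p^*$ | $1/p^*$ | $2/q$ |
|---|---|---|---|
| $1$ | $0.5$ | $2$ | $2$ |
| $3/4$ | $0.25$ | $4$ | $2.67$ |
| $1/4$ | $0.0670$ | $14.9$ | $8$ |
| $1/64$ | $0.00392$ | $255$ | $128$ |

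For example, take $q=3/4$, $c=100$ and $p=20$. A long line at minimum energy needs between 80 and 81 stored symbols per relay. Its least round-trip delay is between $4$ and $4.05$ epochs per relay.

### C. A Critical Rate for the Optimal Cost

**Theorem IV.8.** *Assume A1–A4 and $0<\lambda<\tau p$. Put $L_n=n(\tau p+\lambda)$.*

*(a) For every channel model, including one that is always good, $J_n^*\ge L_n-\lambda p$.*

*(b) If $p<p^*$, then $J_n^*=L_n+O(1)$. The $1$-token policy is within $O(1)$ of optimal with joint padding, and within $O(\ln n)$ with local padding.*

*(c) If $p>p^*$, there is an $\varepsilon'>0$ such that $J_n^*\ge L_n+\varepsilon'n$ for all large $n$.*

*Proof:* A policy of finite cost $J$ has an operating point with $J\ge\mathcal E+\lambda\mathcal B$. By Theorem IV.4(a),

$$
J-L_n\ \ge\ \Delta+\lambda(\mathcal B-n)\ \ge\ \Big(1-\frac{\lambda}{\tau p}\Big)\Delta-\lambda p. \tag{2}
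$$

This proves (a). Part (b) follows from (a) and Theorem IV.5 with $K=1$.

For (c), continuity gives a $K>1$ with $\varphi(K)<p$. By Theorem IV.4(b), either $\mathcal B>Kn$ or $\Delta>\varepsilon n$. In the first case the middle expression in (2) is at least $\lambda(K-1)n$. In the second case the last expression is at least a positive multiple of $n$, for large $n$. ∎

For memoryless fading, $p<p^*$ means that $p<1/2$ and $q>4p(1-p)$. The explanation is that coding alone already requires one stored symbol per hop. Below $p^*$, the same symbols give every relay enough slack to wait for its best channel state. With one symbol per hop, the line is a totally asymmetric exclusion process: type-1 symbols are particles, type-2 symbols are holes, and an XOR exchanges them. The rate $p^*$ is its maximal current.

The subcritical result extends to unequal rates when delay is measured by the round trip.

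**Corollary IV.9.** *Let the flows in A1 have means $p_1,p_2>0$, with $p=\max\{p_1,p_2\}<p^*$. Let $D=\mathcal B_1/p_1+\mathcal B_2/p_2$, where $\mathcal B_i$ is the mean backlog of type $i$. For $0<\lambda'\le\tau p_1p_2$, the $1$-token policy with local padding minimizes $\mathcal E+\lambda'D$ to within $O(\ln n)$. The minimum is $n(\tau p+\lambda'/p)+O(\ln n)$.*

Appendix F gives the proof.

## V. Conclusion

We studied a long two-way relay line with equal traffic rates and independent, identical Markov fading hops. The backlog needed for minimum energy was determined to within one symbol per relay, and it is achieved by a distributed rule that requires no dynamic programming. For holding costs below $\tau p$, the optimal cost has a sharp critical rate, which is explicit for memoryless fading.

The results do not give the whole energy-delay curve at positive excess energy per relay. They also leave open the rounding gap for $p\ge p^*$, the behavior of $J_n^*$ exactly at $p=p^*$, and unequal rates beyond Corollary IV.9.

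## Appendix A

*Proof of Lemma III.1:* Let $s_k(t)$ be the number of broadcasts that relay $k$ addresses to the right in epoch $t$. The new policy sends $s_k(t)$ type-1 symbols, or all available ones if there are fewer. It treats type 2 in the same way. Its energy is no larger than that of the code.

Let $R_k(t)$ be the number of type-1 symbols that the new policy has sent from relay $k$ through epoch $t$. Let $R_0(t-1)$ be the number of type-1 arrivals through epoch $t$. Fix the schedule and the type-2 data, and let $\Sigma$ be the symbol alphabet. We claim that, under the code, the sequence sent from node $k$ to node $k+1$ through epoch $t$ takes at most $|\Sigma|^{R_k(t)}$ values.

The claim holds for the arrivals, with the time shift just defined. For $k\ge1$, let $v\le t$ be the last epoch in which the new policy sent all available type-1 symbols of relay $k$. Then

$$
R_k(t)=R_{k-1}(v-1)+\sum_{v<u\le t}s_k(u).
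$$

If there is no such epoch, take $v=0$ and omit the first term. Nodes $k,\dots,n+1$ learn about type-1 data only from node $k-1$. So the output of relay $k$ through epoch $v$ takes at most $|\Sigma|^{R_{k-1}(v-1)}$ values, by induction on $k$. Each later broadcast contributes a factor of at most $|\Sigma|$, which proves the claim.

User 2 can therefore recover at most $R_n(t)$ type-1 symbols by epoch $t$. The argument for type 2 is symmetric. ∎

## Appendix B

*Proof of Lemma IV.2(a):* Concatenating paths shows that $\mathbb E\,G_m(0)$ is subadditive in $m$, so $\mathbb E\,G_m(0)/m\to\varphi(K)$. The weight $G_m(0)$ is a minimum of nondecreasing affine functions of $K$. Hence $\varphi$ is concave and nondecreasing. A path that moves at every step gives $\varphi(K)\le K/2$, which also gives continuity at $0$. The constant path gives $\varphi(K)\le cq$.

For the limit in $K$, fix $\theta>0$. The two outgoing links of a relay form an irreducible aperiodic chain. Let $\rho_\theta$ be the Perron root of its transition matrix tilted by $e^{-\theta c\xi}$. There is a constant $C_\theta\ge1$ such that, given the past of all links up to epoch $t$,

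$$
\mathbb E\Big[\exp\Big(-\theta c\sum_{v=1}^{\ell}\xi_k(t+v)\Big)\,\Big|\,\text{past}\Big]\le C_\theta\rho_\theta^{\ell}.
$$

Also, $-\theta^{-1}\ln\rho_\theta\to cq$ as $\theta\downarrow0$.

A path with $j$ moves has at most $j+1$ runs of stays. Conditioning on these runs in turn, and summing over all paths from $0$, gives

$$
\mathbb E\,e^{-\theta G_m(0)}\le C_\theta\big(\rho_\theta+2C_\theta e^{-\theta K/2}\big)^m .
$$

By Jensen's inequality, $\varphi(K)\ge-\theta^{-1}\ln(\rho_\theta+2C_\theta e^{-\theta K/2})$. Let $K\to\infty$ and then $\theta\downarrow0$. ∎

*Proof of Lemma IV.2(b):* The law of the field $\xi$ is invariant under shifts in space and time, and under spatial reflection. Concatenating a path from $0$ to $x$ with one from $x$ to $0$ gives

$$
2m\varphi(K)\le\mathbb E\,G_{2m}(0)\le2\,\mathbb E\,G_m(x).
$$

Thus $\mathbb E\,G_m(x)\ge m\varphi(K)$ for all $|x|\le m$.

The variable $G_m(x)$ depends on $O(m)$ independent link chains. Reveal their states one epoch at a time. To compare two possible values at one epoch, run the two copies of each chain independently until they meet, and together afterwards. Each meeting time has a geometric tail, uniformly in the starting states. All chains have therefore met after an expected time $O(\ln(m+1))$.

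Changing the field in $\ell$ epochs changes $G_m(x)$ by at most $c\ell$. So the Doob martingale of $G_m(x)$ has increments bounded by a constant times $\ln(m+1)$. Azuma's inequality and a union bound over the $2m+1$ starting sites complete the proof. ∎

## Appendix C

*Proof of Theorem IV.4:* Fix an operating point. Pass to a subsequence of horizons along which all the expected time averages below converge, and denote their limits by bars. Put

$$
x_k=\min\{a_{k,1},a_{k,2}\},\qquad u_k=|a_{k,1}-a_{k,2}|,\qquad d_k=u_k+(1-\xi_k)x_k .
$$

We call $d_k$ the number of *defects*. It counts the uncoded transmissions and the XORs sent while the relay is not good.

Both flows pass relay $k$ at rate $p$. So $\bar x_k=p-\bar u_k/2$, and the relay transmits at rate $p+\bar u_k/2$. Let $\gamma$ be the minimum of $\tau/2$ and the positive values of $e$. Then

$$
\Delta\ge\tau\sum_k(p-\bar x_k),\qquad\Delta\ge\gamma\sum_k\bar d_k. \tag{3}
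$$

**Part (a).** A type-1 symbol and a type-2 symbol can be XORed together at most once, since they move apart afterwards. To be XORed, they must be in the line at the same time. The number of such coexisting pairs created in epoch $t$ is

$$
f_1(t)\sum_kb_{k,2}(t-1)+f_2(t)\sum_kb_{k,1}(t-1)+f_1(t)f_2(t). \tag{4}
$$

Its mean is $p\,\mathbb E\,b(t-1)+p^2$. Hence $\sum_k\bar x_k\le p\mathcal B+p^2$, and (3) gives the claim.

**Part (b).** Choose $m$ with $\mathbb E\,G_m(0)/m<p$. Choose $\eta>0$ with

$$
\mathbb E\,G_m(0)/m+\eta mK<p. \tag{5}
$$

Consider the link states of $2m+1$ consecutive relays during epochs $s+1,\dots,s+m$. Choose $h$ so that their conditional law, given the history through epoch $s-h$, is always within total variation distance $\eta$ of their stationary law. None of $m,\eta,h$ depends on $n$. If the scheduler can predict the channels, add the prediction horizon to $h$.

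*Step 1: every closed path bounds the number of XORs.* Fix $s\ge h$ and $m<k\le n-m$. Let $X_j(v)=\sum_{t=s+1}^{s+v}x_j(t)$ and $U_j=\sum_{t=s+1}^{s+m}u_j(t)$. For $1\le v\le m$,

$$
\begin{aligned}
X_j(v)&\le X_j(v-1)+c\,\xi_j(s+v)+d_j(s+v),\\
X_{j+1}(v)&\le X_j(v-1)+b_{j+1,1}(s)+U_j,\\
X_j(v)&\le X_{j+1}(v-1)+b_{j,2}(s)+U_{j+1}.
\end{aligned} \tag{6}
$$

The second line holds because each XOR at relay $j+1$ uses a type-1 symbol that was either there at epoch $s$ or sent earlier in the window by relay $j$. The third line is symmetric.

Let $\pi$ be a path of length $m$ from $k$ to $k$ over these epochs. Let $S$ be its number of stays at good relays, and let $N_j$ be its number of traversals of hop $j$. Exactly half of these traversals go in each direction. Adding the inequalities (6) along $\pi$ therefore produces the term $\frac12N_j\mu_j(s)$ for hop $j$.

By (1), $\mu_j(s)$ exceeds $\mu_j(s-h)$ by at most the number of uncoded transmissions of relays $j$ and $j+1$ in between. Hence

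$$
X_k(m)\le cS+\frac12\sum_jN_j\,\mu_j(s-h)+m\,D_{k,s}, \tag{7}
$$

where $D_{k,s}$ is the number of defects at relays $k-m,\dots,k+m$ in epochs $s-h+1,\dots,s+m$.

*Step 2: choose the path from the channels alone.* Let $\pi$ be the path of least weight in the sense of Definition IV.1, translated to $(k,s)$. Break ties by a fixed rule. The numbers $\sigma=\mathbb E\,S$ and $\nu_i=\mathbb E\,N_{k+i}$, for $-m\le i<m$, do not depend on $k$ or $s$. With $\nu=\sum_i\nu_i$, we have

$$
c\sigma+K\nu/2=\mathbb E\,G_m(0). \tag{8}
$$

The stocks at epoch $s-h$ are determined by the history through that epoch. Given that history, the mean of $N_{k+i}$ is at most $\nu_i+\eta m$. Taking expectations in (7) gives

$$
\mathbb E\,X_k(m)\le c\sigma+\frac12\sum_{i=-m}^{m-1}(\nu_i+\eta m)\,\mathbb E\,\mu_{k+i}(s-h)+m\,\mathbb E\,D_{k,s}.
$$

*Step 3: average over translations.* Sum over $k$ and average over $s$. For each $i$, we have $\sum_k\mu_{k+i}\le b$. Each defect is counted in at most $(2m+1)(m+h)$ of the terms $D_{k,s}$. Using (3), we obtain

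$$
m\Big[(n-2m)p-\frac\Delta\tau\Big]\le nc\sigma+\Big(\frac\nu2+\eta m^2\Big)\mathcal B+\frac{m(2m+1)(m+h)}{\gamma}\,\Delta .
$$

Suppose that $\mathcal B\le Kn$ and $\Delta\le\varepsilon n$. Dividing by $mn$ and using (8) gives

$$
\Big(1-\frac{2m}n\Big)p\le\frac{\mathbb E\,G_m(0)}m+\eta mK+\Big[\frac1\tau+\frac{(2m+1)(m+h)}\gamma\Big]\varepsilon .
$$

For small $\varepsilon$ and large $n$, this contradicts (5). ∎

## Appendix D

*Proof of Theorem IV.5:* In this appendix the queues include dummies. By (1), each hop $1,\dots,n-1$ always has stock $K$. The only other symbols are in queue 1 of relay 1 and queue 2 of relay $n$. Call their lengths $Q_1$ and $Q_2$. The real backlog is at most $K(n-1)+Q_1+Q_2$.

*Step 1: a path formula for the end queues.* Let $H_k(t)$ be the number of pairs sent by relay $k$ through epoch $t$, plus an offset $o_k$. Take $o_k=K/2$ for odd $k$ and $o_k=0$ for even $k$. The initial placement of the dummies gives

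$$
H_k(t)=\min\Big\{H_k(t-1)+c\,\xi_k(t),\ H_{k-1}(t-1)+\tfrac K2,\ H_{k+1}(t-1)+\tfrac K2\Big\}. \tag{9}
$$

For $k=1$, the second term is replaced by $\tilde A_1(t)+o_1$. For $k=n$, the third is replaced by $\tilde A_2(t)+o_n$.

Follow minimizing terms backwards from $(1,t)$. After some number $m$ of steps, this path stops at the left input, at epoch $0$, or at the right input. The last case requires $m\ge n-1$. Let $F_m(t)$ be the least weight of a path of length $m$ ending at $(1,t)$, and put $Z=\tilde A_1-\tilde A_2$. Since $Q_1=\tilde A_1-H_1+o_1$,

$$
Q_1(t)\le\frac K2+\max_{0\le m\le t}\Big[\tilde A_1(t)-\tilde A_1(t-m)+|Z(t-m)|\,\mathbf 1_{\{m\ge n-1\}}-F_m(t)\Big].
$$

Recall that $\varphi(K)=p+4\delta$. It follows that $Q_1(t)\le K/2+\sum_{m=0}^t(I_m+I_m'+I_m'')$, where

$$
\begin{aligned}
I_m&=\big[\tilde A_1(t)-\tilde A_1(t-m)-(p+2\delta)m\big]^+,\\
I_m'&=\big[|Z(t-m)|-\delta m\big]^+\mathbf 1_{\{m\ge n-1\}},\\
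I_m''&=\big[(\varphi(K)-\delta)m-F_m(t)\big]^+ .
\end{aligned}
$$

By Lemma IV.2(b), $\sum_m\mathbb E\,I_m''$ is bounded uniformly in $n$ and $t$. We now show the same for the other two sums. The argument for $Q_2$ is identical, so this will prove $\mathcal B\le Kn+C_0$.

*Step 2: local padding.* Take $n$ large enough that $\zeta\le\delta$. Write $A_i(s,t]$ for the real arrivals in epochs $s+1,\dots,t$. Then

$$
\tilde A_i(t)=\max_{0\le s\le t}\big(\lfloor(p+\zeta)s\rfloor+A_i(s,t]\big).
$$

Consequently,

$$
\tilde A_1(t)-\tilde A_1(t-m)\le1+(p+\delta)m+\max_{0\le v\le m}\big(A_1(t-v,t]-pv\big).
$$

Hoeffding's maximal inequality shows that $\mathbb E\,I_m$ decays exponentially in $m$, uniformly in $n$ and $t$.

Next, let $Y_i(t)=\tilde A_i(t)-\lfloor(p+\zeta)t\rfloor\ge0$, and let $\theta=8\zeta/\bar f^2=2\ln n/(\delta n)$. Hoeffding's lemma gives $\mathbb E\,e^{\theta(f_i-p-\zeta)}\le1$. The maximal inequality for nonnegative supermartingales then gives

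$$
\Pr\{Y_i(t)>1+y\}\le e^{-\theta y},\qquad y\ge0 .
$$

Since $|Z|\le\max\{Y_1,Y_2\}$, for large $n$ we have

$$
\sum_m\mathbb E\,I_m'\le\sum_{m\ge n-1}\frac2\theta e^{-\theta(\delta m-1)}=O(\theta^{-2}n^{-2})=O(1).
$$

Each relay sends pairs at rate at most $p+\zeta$, and only when it is good. Hence $\Delta\le n\tau\zeta=O(\ln n)$.

*Step 3: joint padding.* Here $|Z|\le W\le\delta(n-1)$, so $I_m'=0$.

Fix an integer $\ell$ with $2\bar f\sqrt\ell\le\delta\ell$, and take $n$ large enough that $\ell\bar f\le2W$. In a block of $\ell$ epochs, dummies can be added at only one of the barriers $\pm W$. Their number is at most the largest absolute partial sum of $f_1-f_2$ within the block. By Doob's inequality, this has mean at most $2\bar f\sqrt\ell\le\delta\ell$.

The increments of $\tilde A_1$ over disjoint blocks are thus dominated by bounded i.i.d. variables of mean at most $(p+\delta)\ell$. By Hoeffding's inequality, $\mathbb E\,I_m$ again decays exponentially, uniformly in $n$ and $t$.

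Finally, the real arrivals increase $\mathbb E\,Z^2$ by at most $\bar f^2$ per epoch, and each dummy decreases $Z^2$ by at least $2W$. Dummies are therefore added at rate at most $\bar f^2/(2W)$. Hence $\Delta\le n\tau\bar f^2/(2W)=O(1)$. ∎

## Appendix E

*Proof of Theorem IV.7:* Let $0<K\le c$. Run (9) on all of $\mathbb Z$, starting from $H_k(0)=K|k|/2$. Then $H_0(t)$ is the minimum, over paths ending at $(0,t)$, of the weight plus the initial height of the starting site. So

$$
F_t\le H_0(t)\le G_t(0).
$$

Lemma IV.2 bounds $H_0(t)/t$ from below in probability and from above in mean. It follows that $H_0(t)/t\to\varphi(K)$ in probability.

By induction on $t$, adjacent heights always differ by exactly $K/2$. A height rises by $K$ when it is a local minimum and its relay is good, and otherwise it stays fixed. The process $H/K$ therefore depends on neither $K$ nor $c$. This proves (a).

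Now let the links be memoryless. Local minima are never adjacent, so they use disjoint hops. Each therefore rises independently with probability $q$ in each epoch. This is the discrete-time corner growth model of [14], [15].

Let $T_N$ be the epoch of the $N$th rise at site $0$. It has the law of the last-passage time across an $N\times N$ square with i.i.d. weights $w$ such that $\Pr\{w=j\}=q(1-q)^{j-1}$ for $j\ge1$. For $q<1$, [15, Theorem 1.1 and Eq. (1.2)] give

$$
\frac{T_N}N\to\frac{2(1+\sqrt{1-q})}{q}\quad\text{in probability}.
$$

For $q=1$ the same limit is immediate, since $T_N=2N-1$. The reciprocal of this limit is $(1-\sqrt{1-q})/2$, which proves (b). ∎

## Appendix F

*Proof of Corollary IV.9:* By (4), coexisting pairs of real symbols are created at rate $p_1p_2(D+1)$. Let $X$ be the total rate of XORs of two real symbols. Then $X\le p_1p_2(D+1)$ and $X\le n\min\{p_1,p_2\}$. Since $\lambda'\le\tau p_1p_2$,

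$$
\mathcal E+\lambda'D\ \ge\ \tau\big[n(p_1+p_2)-X\big]+\lambda'\Big(\frac X{p_1p_2}-1\Big)\ \ge\ n\Big(\tau p+\frac{\lambda'}p\Big)-\lambda'.
$$

Steps 1 and 2 of Appendix D use only that both arrival means are at most $p$. They give $\mathcal E\le n\tau p+O(\ln n)$ and $\mathbb E(Q_1+Q_2)=O(1)$. For fixed $n$, the same tail estimates bound $\mathbb E\,b(t)^2$ uniformly in $t$. Pairs that are both still in the line at the horizon therefore do not affect any rate.

With one symbol per hop, adjacent relays never transmit in the same epoch, and only the two input queues can hold more than one symbol. Two opposite symbols can thus pass each other without an XOR only when one leaves the line while the other waits in an input queue. This happens to at most $Q_1(t)+Q_2(t)$ pairs in epoch $t$. Hence

$$
p_1p_2(D+1)\le n\min\{p_1,p_2\}+O(1),
$$

which gives $D\le n/p+O(1)$. ∎
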